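\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}
\journal{}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}
\title{Deterministic Shallow Neural Networks with Localized Activations:
A Short Proof of the Condition Number Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We give a short elementary proof of a theorem of Bi and Deng on
deterministic families of $N$ Gaussian or tanh-difference ridge features in
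dimension $d\ge2$. The theorem states that, for large $N$, the Sobolev Gram
matrix is positive definite and has condition number at most
$\exp(CN^{2/d}/\log(N+2))$, with or without column normalization. The proof
covers every Sobolev order, every nonempty bounded open set, and both
midpoint and Gauss-Legendre offsets. If a ridge sum is small on a ball,
finite differences show that each of its one-dimensional profiles is close
to a polynomial of moderate size. Hermite's interpolation formula carries
this closeness into the complex plane. However, one profile is much larger
than the polynomial at a certain complex point, which lies on the imaginary
axis for the Gaussian and next to a pole for the tanh difference.
\end{abstract}
\begin{keyword}
Gram matrix \sep condition number \sep ridge function \sep
finite difference \sep coefficient recovery
\MSC[2020] Primary 65F35 \sep Secondary 41A30, 30E10, 68T07
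\end{keyword}
\end{frontmatter}
\tableofcontents

\section{Introduction}
This paper concerns the Gram matrices of the ridge features
$\sigma((\omega\cdot x-b)/\eps)$ on a bounded domain $\Omega\subset\R^d$,
$d\ge2$, where $\sigma$ is a Gaussian or a difference of two hyperbolic
tangents. At resolution $M$, the direction $\omega$ runs over a recursive
spherical grid with about $M^{d-1}$ points, the offset $b$ takes about $M$
values, and the width $\eps$ is $1/M$ up to a logarithmic factor. Bi and
Deng \cite{BiDengI} introduced these families and showed that their spans
approximate Sobolev functions at the optimal rate.

In a second paper they proved that the raw and column-normalized
$H^m(\Omega)$ Gram matrices satisfy
\begin{equation}\label{eq:intro}
 \kappa_2\le\exp\bigl(CM^2/\log(M+2)\bigr)
\end{equation}
\cite[Theorem~2.2 and Corollary~6.2]{BiDengII}. On suitable ellipsoids the
order of the exponent is attained by both raw matrices and by the normalized
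tanh-difference matrix \cite[Corollary~7.5]{BiDengII}. Our purpose is to give
a simpler proof of \eqref{eq:intro}. The difficulty lies entirely in the
smallest eigenvalue, that is, in bounding the coefficients of a ridge sum by
its $L^2(\Omega)$ norm.

The proof in \cite[Sections~3--5]{BiDengII} isolates the features of one
direction with a differential operator of order $O(M)$. The symbol of this
operator is built by recursive interpolation, symmetrization, and
homogenization. What remains is a derivative of order $O(M)$ of a
one-dimensional profile, which has to be bounded from below. For the
Gaussian this takes Fourier estimates, tail bounds, and propagation of
smallness. For the tanh difference it takes a moment problem, propagation of
smallness, and the inversion of an imaginary shift by Bernoulli numbers.
Test functions with $O(M)$ controlled derivatives then lead back to
$L^2(\Omega)$.

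The revised version \cite{BiDengRev} of that preprint treats a different
family, in which the offsets of each direction stop just beyond the
projection of $\Omega$. For this trimmed family the exponent improves to
$O(M)$ when $d=2$ and to $O(M\log M)$ when $d\ge3$. The revision keeps the
differential operators and test functions, and uses them to reduce the
problem to the distance of a profile from polynomials. It estimates this
distance by differential elimination for the Gaussian and by pairing complex
poles for the tanh difference.

From \cite{BiDengII} we take the plan of isolating one direction by an
operator of order $O(M)$, the idea of clearing poles before propagating
smallness, the use of the Vandermonde estimate of Gautschi \cite{Gautschi},
and the final trace argument. The comparison of a profile with polynomials
occurs in both \cite{BiDengII} and \cite{BiDengRev}. Our other tools are also
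known. Removing a ridge function by a derivative or a difference orthogonal
to its direction is classical
\cite{DiaconisShahshahani,BuhmannPinkus,Pinkus}, and so is the principle that
a function with small high-order differences is close to a polynomial
\cite{Whitney}. Fefferman \cite{Fefferman} recovered tanh networks from their
complex singularities; see \cite{VlacicBolcskei,BioliEtAl} for later
qualitative results obtained in this way. Quantitative analytic continuation
from an interval is discussed in \cite{DemanetTownsend,Trefethen}.

The simplification comes from two observations.
\begin{enumerate}
\item Once a direction and its antipode are removed, the rest of the
spherical grid is covered by $O(M)$ hyperplanes through the origin that miss
this direction. One profile can therefore be isolated by a product of $O(M)$
first differences. Differences are bounded in the maximum norm, so no test
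functions, integration by parts, or high derivatives are needed.
\item It suffices to find one complex point at which the profile is very
large. This replaces the separate one-dimensional theories for the two
activations by two direct computations. The rest of the proof is the same
for both activations and both offset rules.
\end{enumerate}
The argument uses no lemma from \cite{BiDengI,BiDengII,BiDengRev}. We quote
only Gauss quadrature, Markov's inequality, and Hermite's interpolation
formula. We do not reprove the lower bounds of \cite{BiDengII} or the
estimates of \cite{BiDengRev} for the trimmed family.

Section~\ref{sec:families} recalls the families and states the theorem.
Sections~\ref{sec:selection} and~\ref{sec:large} establish the two
observations, and Section~\ref{sec:recovery} combines them. The condition
numbers are estimated in Section~\ref{sec:spectrum}.

\section{Ridge families and the main theorem}\label{sec:families}

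\subsection{Midpoint and Gauss-Legendre families}
The following construction is that of \cite[Section~2]{BiDengII}. Let
$d\ge2$, let $\Omega\subset\R^d$ be a nonempty bounded open set, and put
$R=\sup_{x\in\Omega}|x|$. Fix $a_G,a_D,\kappa_0>0$. For a large real number
$M$, write
\[
 T_M=\log(M+2),\qquad E=M^2/T_M.
\]
The activation $\sigma$, the width $\eps$, and the offset range $B_M$ are
given by one of the two rows
\begin{equation}\label{eq:scales}
\begin{aligned}
 \sigma_G(t)&=e^{-t^2},&\eps&=E^{-1/2},&B_M&=R+a_GT_M/M,\\
 \sigma_D(t)&=\tanh(t+1)-\tanh(t-1),&\eps&=M/E,&B_M&=R+a_DT_M^2/M.
\end{aligned}
\end{equation}

Let $q=q_M\asymp M$ be an integer and let $k=\lceil(q+1)/2\rceil$. For
$p\ge3$, let $Z_p$ be the zero set of the Jacobi polynomial of degree $k$ for
the weight $(1-t^2)^{(p-3)/2}$. It consists of $k$ points of $(-1,1)$, and
$Z_p=-Z_p$. Define sets of unit vectors $Y^{(p)}\subset\R^p$ by
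\begin{align*}
 Y^{(2)}&=\bigl\{\bigl(\cos\tfrac{2\pi l}{q+1},\sin\tfrac{2\pi l}{q+1}\bigr):
           l=0,\ldots,q\bigr\},\\
 Y^{(p)}&=\bigl\{(\sqrt{1-t^2}\,\eta,t):\eta\in Y^{(p-1)},\ t\in Z_p\bigr\}.
\end{align*}
The direction set is $X_M=Y^{(d)}\cup(-Y^{(d)})$. The positive offsets are
either the midpoints
\[
 (l+\tfrac12)B_M/K_+,\qquad 0\le l<K_+=\lfloor B_MM/\kappa_0\rfloor,
\]
or the $K_+=k$ Gauss-Legendre nodes $B_M(1+t)/2$, $t\in Z_3$. The features
$g_1,\ldots,g_N$ are the functions $\sigma((\omega\cdot x-b)/\eps)$ with
$\omega\in X_M$ and $b$ a positive offset. Since $Y^{(d)}$ has $(q+1)k^{d-2}$
elements and $K_+\asymp M$, we have $N\asymp M^d$.

The letter $C$ denotes positive constants that may change from line to line.
They may depend on $\Omega$, $d$, $a_G$, $a_D$, $\kappa_0$, the constants in
$q_M\asymp M$, and the Sobolev order. We always assume that $M$ exceeds a
threshold depending only on the same data. In particular, $1/M\le\eps\le1$.

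\subsection{Node separation and signed offsets}
Sharp spacing estimates for $Z_p$ are well known
\cite{Szego,MastroianniTotik}. We need only a polynomial bound, which follows
from a standard quadrature argument.

\begin{lemma}\label{lem:nodes}
For fixed $p\ge3$, the points of $Z_p$ are at distance at least $M^{-C}$ from
one another and from $\pm1$.
\end{lemma}
\begin{proof}
Let $t\in Z_p$, and let $\ell$ be the polynomial of degree $k-1$ that equals
one at $t$ and vanishes on the rest of $Z_p$. Put
$\mu=\max_{[-1,1]}|\ell|\ge1$. Markov's inequality gives $|\ell'|\le k^2\mu$
on $[-1,1]$, so $|\ell|\ge\mu/2$ on a subinterval of length $1/(2k^2)$. On
the middle half of this subinterval, $1\pm s\ge1/(8k^2)$. This proves the
first inequality in
\[
 M^{-C}\mu^2\le\int_{-1}^1(1\pm s)\ell(s)^2(1-s^2)^{(p-3)/2}\dd s
 \le2(1\pm t).
\]
The second holds because Gauss quadrature at $Z_p$ is exact through degree
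$2k-1$ and has positive weights \cite[Section~3.4]{Szego}, whose sum is at
most $2$. Hence $1\pm t\ge M^{-C}$ and $\mu\le M^C$. For any other point
$t'\in Z_p$, we have $1=|\ell(t)-\ell(t')|\le k^2\mu|t-t'|$.
\end{proof}

Choose $\omega_1,\ldots,\omega_J\in Y^{(d)}$, one from each antipodal pair of
$X_M$. As $\sigma$ is even, $(-\omega,b)$ and $(\omega,-b)$ give the same
feature. We may thus attach to each $\omega_\nu$ the $K=2K_+$ offsets
$\pm b$. Their gaps are at least $\kappa_0/M$ for the midpoint rule, and at
least $M^{-C}$ for the Gauss-Legendre rule by Lemma~\ref{lem:nodes}.

Now move the origin to a fixed point of $\Omega$, and fix $0<\rho\le1$ with
\[
 \{x:|x|\le3\rho\}\subset\Omega.
\]
This adds the same bounded number to all offsets of a given direction. The
linear combination of the features with coefficients $c\in\C^N$ becomes
\begin{equation}\label{eq:sum}
 V_c(x)=\sum_{\nu=1}^JF_\nu(\omega_\nu\cdot x),\qquad
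 F_\nu(t)=\sum_{j=1}^Kc_{\nu j}\,
 \sigma\Bigl(\frac{t-\beta_{\nu j}}{\eps}\Bigr).
\end{equation}
We call the functions $F_\nu$ the profiles. There is a constant $A\ge1$,
independent of $M$, such that
\begin{equation}\label{eq:offsets}
 K\le AM,\qquad|\beta_{\nu j}|\le A,\qquad
 \beta_{\nu,j+1}-\beta_{\nu j}\ge M^{-A}.
\end{equation}
Coefficient recovery will use no other property of the offsets.

\subsection{Sobolev Gram matrices}
For an integer $m\ge0$, let
$\langle f,g\rangle_m=\sum_{|\alpha|\le m}\int_\Omega
\partial^\alpha f\,\overline{\partial^\alpha g}\dd x$, with norm
$\|\cdot\|_m$. The raw and column-normalized Gram matrices are
\[
 H_m=\bigl(\langle g_j,g_i\rangle_m\bigr)_{i,j=1}^N,\qquad
 \widetilde H_m=D_m^{-1}H_mD_m^{-1},
\]
where $D_m=\diag(\|g_1\|_m,\ldots,\|g_N\|_m)$. The features are positive, so
$D_m$ is invertible. For a positive definite matrix, write
$\kappa_2=\lambda_{\max}/\lambda_{\min}$.

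\begin{theorem}[Bi and Deng \cite{BiDengII}]\label{thm:main}
Fix an integer $m\ge0$. There are $C,M_0>0$ such that, for both activations,
both offset rules, and all real $M\ge M_0$, the matrices $H_m$ and
$\widetilde H_m$ are positive definite and
\begin{equation}\label{eq:main}
 \max\{\kappa_2(H_m),\kappa_2(\widetilde H_m)\}
 \le\exp\Bigl(C\frac{M^2}{\log(M+2)}\Bigr).
\end{equation}
The bound also holds with $N^{2/d}/\log(N+2)$ in place of $M^2/\log(M+2)$.
\end{theorem}

\subsection{Proof outline}
The goal is the inequality $\|V_c\|_{L^2(\Omega)}\ge e^{-CE}\|c\|_2$. Since
$MT_M/E\to0$, any product of $O(M)$ factors of size at most $M^C$ is
eventually smaller than $e^E$. We use this fact freely. After normalizing $c$
and choosing a profile $F$, we argue in three steps.
\begin{enumerate}
\item On a grid in $[0,\rho]$, the profile differs from a polynomial $P$ by
at most $e^E\max_{|x|\le2\rho}|V_c|$, and $|P|\le e^E$ on a large disk
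(Proposition~\ref{prop:polynomial}).
\item At some point of that disk, $|F|\ge2e^E$
(Proposition~\ref{prop:large}).
\item Thus $F-P$ is not small at that point. By interpolation, it cannot be
too small on the grid (Theorem~\ref{thm:recovery}).
\end{enumerate}

\section{Direction selection by finite differences}\label{sec:selection}

\subsection{Covering the directions by hyperplanes}
The next lemma extends the planar product construction of
\cite[Proposition~3.5]{BiDengII} to all dimensions. Covering conditions of
this type are familiar in multivariate interpolation \cite{ChungYao}.

\begin{lemma}\label{lem:cover}
For each $\omega\in Y^{(d)}$ there are $u_1,\ldots,u_r\in\R^d$ with
\[
 1\le r\le CM,\qquad u_i\cdot\omega=1,\qquad|u_i|\le M^C,
\]
such that every $\eta\in Y^{(d)}\setminus\{\pm\omega\}$ is orthogonal to some
$u_i$.
\end{lemma}
\begin{proof}
We use induction on $d$. If $d=2$ and $\omega=(\cos\theta,\sin\theta)$, take
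the vector $(-\sin\varphi,\cos\varphi)/\sin(\theta-\varphi)$ for each
$(\cos\varphi,\sin\varphi)\in Y^{(2)}\setminus\{\pm\omega\}$. Its length is
at most $1/\sin(\pi/(q+1))\le q+1$.

For $d\ge3$, write $s_\tau=\sqrt{1-\tau^2}$ and $\omega=(s_t\omega',t)$. Take
the vectors $(u'/s_t,0)$, where $u'$ runs over the vectors already chosen for
$\omega'$, and add the $k-1$ vectors
\[
 u^\tau=\frac{(-\tau\omega',s_\tau)}{ts_\tau-\tau s_t},
 \qquad\tau\in Z_d\setminus\{t\}.
\]
All of them have inner product one with $\omega$. Since
$\tau\mapsto\tau/s_\tau$ has derivative at least one, we have
$|ts_\tau-\tau s_t|\ge s_ts_\tau|t-\tau|$. Lemma~\ref{lem:nodes} therefore
bounds all lengths by $M^C$.

Let $\eta=(s_\tau\eta',\tau)\in Y^{(d)}\setminus\{\pm\omega\}$. If
$\eta'\ne\pm\omega'$, then $\eta$ is orthogonal to some $(u'/s_t,0)$. If
$\eta'=\pm\omega'$, then $\pm\eta=(s_\tau\omega',\pm\tau)$ with
$\pm\tau\in Z_d\setminus\{t\}$, and $\eta$ is orthogonal to $u^{\pm\tau}$.
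\end{proof}

\subsection{Polynomial approximation of a profile}
Write $\Delta_vf(x)=f(x+v)-f(x)$, for functions on $\R^d$ or on $\R$.

\begin{proposition}\label{prop:polynomial}
Let $F$ be one of the profiles in \eqref{eq:sum}, let
$S=\max_{|x|\le2\rho}|V_c(x)|$, and let $n\le M^3$ be a positive integer.
There is a polynomial $P$ such that
\[
 \max_{0\le l\le n}|(F-P)(l\rho/n)|\le e^{CMT_M}S,\qquad
 \max_{z\in\C,\,|z|\le M}|P(z)|\le e^{CMT_M}\sup_\R|F|.
\]
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:cover} to the direction $\omega$ of $F$. Put
$D=n\lceil\sum_i|u_i|\rceil\le M^C$ and $h=\rho/D$. The operators
$\Delta_{hu_i}$ commute, and each of them acts on $F(\omega\cdot x)$ as
$\Delta_h$ acts on $F$. Every other term $F_\nu(\omega_\nu\cdot x)$ of $V_c$
is annihilated by one of them. Hence
\[
 \Delta_h^rF(t)=(\Delta_{hu_1}\cdots\Delta_{hu_r}V_c)(t\omega).
\]
For $0\le t\le\rho$, the right side is a signed sum of $2^r$ values of $V_c$
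at points with $|x|\le\rho+h\sum_i|u_i|\le2\rho$. Thus
$|\Delta_h^rF|\le2^rS$ on $[0,\rho]$.

Let $P$ be the Newton polynomial
\[
 P(z)=\sum_{i=0}^{r-1}\binom{z/h}{i}\Delta_h^iF(0).
\]
Its $i$th term has modulus at most $(1+|z|/h)^i2^i\sup_\R|F|$, which gives
the second bound. The function $G=F-P$ satisfies $\Delta_h^rG=\Delta_h^rF$
and $\Delta_h^iG(0)=0$ for $i<r$. Consequently
\[
 \Delta_h^iG(lh)=\sum_{j=0}^{l-1}\Delta_h^{i+1}G(jh)\qquad(0\le i<r).
\]
Using this identity $r$ times gives $|G(lh)|\le D^r2^rS$ for
$l=0,\ldots,D$. These points include the multiples of $\rho/n$ in
$[0,\rho]$, because $n$ divides $D$.
\end{proof}

\section{Large values of a profile}\label{sec:large}
Let $\beta_1<\cdots<\beta_K$ satisfy \eqref{eq:offsets}, and consider the
meromorphic function
\[
 F(z)=\sum_{j=1}^Kv_j\,\sigma\Bigl(\frac{z-\beta_j}{\eps}\Bigr).
\]
Assume that, for some index $j_*$,
\begin{equation}\label{eq:dominant}
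 v_{j_*}=1,\qquad|v_j|\le2^{j-j_*}\quad(1\le j\le K).
\end{equation}
In particular, $\sum_j|v_j|\le2^K$. Put $L=A+2$.

\begin{proposition}\label{prop:large}
There is $C_1\ge1$, depending only on $A$, with the following property. For
either activation, there are a point $z_*$ with $|z_*|\le L$ and an entire
function $Q$ such that $QF$ is entire and
\[
 |F(z_*)|\ge2e^E,\qquad|Q(z_*)|\ge e^{-C_1E},\qquad
 \max_{|z|\le5L}\bigl(|Q|+|QF|\bigr)\le e^{C_1E}.
\]
\end{proposition}

\subsection{The Gaussian}
\begin{proof}[Proof for $\sigma=\sigma_G$]
Take $Q=1$. Since $\eps^{-2}=E$, we have $|F(z)|\le2^Ke^{E|z|^2}$, and it
remains only to find $z_*$. For $0\le l<K$, put $y_l=A+1+l/(2AE)$, so that
$A+1\le y_l\le L$. Then
\[
 e^{-Ey_l^2}F(\ii y_l)=\sum_jw_j\lambda_j^l,\qquad
 w_j=v_je^{-E\beta_j^2+2\ii E(A+1)\beta_j},\quad
 \lambda_j=e^{\ii\beta_j/A}.
\]
The phases $\beta_j/A$ lie in $[-1,1]$, so the $\lambda_j$ are at least
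$M^{-A}/(2A)$ apart. Write
$\prod_{j\ne j_*}(X-\lambda_j)=\sum_{l<K}\alpha_lX^l$, where
$\sum_l|\alpha_l|\le2^{K-1}$. We obtain
\[
 \sum_{l<K}\alpha_le^{-Ey_l^2}F(\ii y_l)
 =w_{j_*}\prod_{j\ne j_*}(\lambda_{j_*}-\lambda_j).
\]
As $|w_{j_*}|\ge e^{-EA^2}$ and $y_l^2-A^2\ge3$, it follows that
\[
 \max_l|F(\ii y_l)|\ge e^{3E}\bigl(M^{-A}/(4A)\bigr)^{K-1}\ge2e^E.
\]
Let $z_*=\ii y_l$ for an index $l$ attaining the maximum.
\end{proof}

\subsection{The tanh difference}
Here $z_*$ will lie very close to a pole of the term $j_*$. Another term may
have a pole at the same place, but \eqref{eq:dominant} prevents cancellation.

\begin{proof}[Proof for $\sigma=\sigma_D$]
Put $w=1+(z-\beta_{j_*})/\eps$ and $s_j=(\beta_{j_*}-\beta_j)/\eps$. Then
\begin{equation}\label{eq:tanh}
 F(z)=\sum_jv_j\bigl[\tanh(w+s_j)-\tanh(w+s_j-2)\bigr].
\end{equation}
Take $Q(z)=\prod_j\cosh(w+s_j)\cosh(w+s_j-2)$. Multiplying $Q$ by one of the
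hyperbolic tangents in \eqref{eq:tanh} changes one factor $\cosh$ into
$\sinh$, so $QF$ is entire. For $|z|\le5L$, every argument
$(z-\beta_j)/\eps\pm1$ has modulus at most $6L/\eps$. Since $K/\eps\le AE$,
\[
 |Q|+|QF|\le(1+2^{K+1})e^{12LK/\eps}\le e^{13LAE}.
\]

Let $z_*$ be the point where $w=\ii\theta$, with $0<\theta<\pi/2$ and
$\cos\theta=e^{-2E}$. Then $|z_*|\le A+\eps|\ii\theta-1|\le L$. For real $s$,
\begin{equation}\label{eq:cosh}
 |\cosh(s+\ii\theta)|=(\sinh^2s+\cos^2\theta)^{1/2}\ge\max\{|s|,e^{-2E}\},
\end{equation}
with equality when $s=0$.

Put $\delta=M^{-A}/2$. The numbers $s_j$ are at least $2\delta$ apart. Among
the $2K$ shifts $s_j$ and $s_j-2$, the interval $(-\delta,\delta)$ therefore
contains only $s_{j_*}=0$ and possibly one shift $s_j-2$. In the latter case
$s_j>0$, so $j<j_*$ and $|v_j|\le1/2$. By \eqref{eq:cosh},
\[
 |Q(z_*)|\ge e^{-4E}\delta^{2K}\ge e^{-5E}.
\]
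The identity $\tanh^2+1/\cosh^2=1$ shows that $|\tanh|$ and $1/|\cosh|$
differ by at most one. Estimating separately the zero shift, the possible
second small shift, and all other shifts in \eqref{eq:tanh}, we get
\[
 |F(z_*)|\ge(e^{2E}-1)-\tfrac12(e^{2E}+1)-2^{K+1}(1+1/\delta)\ge2e^E.
 \qedhere
\]
\end{proof}

\section{Coefficient recovery}\label{sec:recovery}

\subsection{Interpolation of entire functions}
The following standard estimate connects the real grid with the point $z_*$.

\begin{lemma}\label{lem:hermite}
If $\Phi$ is entire, $n\ge1$ is an integer, and $|z|\le L$, then
\[
 |\Phi(z)|\le(4eL/\rho)^n\max_{0\le l\le n}|\Phi(l\rho/n)|
 +2^{-n}\max_{|\zeta|=5L}|\Phi(\zeta)|.
\]
\end{lemma}
\begin{proof}
Put $t_l=l\rho/n\in[0,L]$. The residue theorem gives Hermite's formula
\[
 \Phi(z)=\sum_{l=0}^n\Phi(t_l)\prod_{j\ne l}\frac{z-t_j}{t_l-t_j}
 +\frac1{2\pi\ii}\oint_{|\zeta|=5L}\frac{\Phi(\zeta)}{\zeta-z}
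 \prod_{j=0}^n\frac{z-t_j}{\zeta-t_j}\dd\zeta.
\]
Here $|z-t_j|\le2L$, while $|\zeta-t_j|\ge4L$ and $|\zeta-z|\ge4L$. The
second term is thus at most $\frac542^{-n-1}\max_{|\zeta|=5L}|\Phi|$ in
modulus. The moduli of the products in the first term add up to at most
\[
 \sum_{l=0}^n\frac{(2Ln/\rho)^n}{l!\,(n-l)!}
 =\frac{(4Ln/\rho)^n}{n!}\le(4eL/\rho)^n.\qedhere
\]
\end{proof}

\subsection{Recovery on the domain}
\begin{theorem}[Coefficient recovery]\label{thm:recovery}
For either activation, any offsets satisfying \eqref{eq:offsets}, all
sufficiently large $M$, and every $c\in\C^N$,
\[
 \|V_c\|_{L^2(\Omega)}\ge e^{-CE}\|c\|_2.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: choose a profile.}
Let $c\ne0$. Choose a pair $(\nu_*,j_*)$ that maximizes $2^{-j}|c_{\nu j}|$,
and divide $c$ by $c_{\nu_*j_*}$. Then $|c_{\nu j}|\le2^{j-j_*}$ for all
$\nu$ and $j$, so $F=F_{\nu_*}$ satisfies \eqref{eq:dominant}. Moreover
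$\|c\|_1\le J2^K$. Since $\sigma$ and $\sigma'$ are bounded by $2$ on $\R$,
\begin{equation}\label{eq:crude}
 \sup_\R|F|\le2^{K+1},\qquad\|c\|_2\le e^E,\qquad
 \sup_{\R^d}|\nabla V_c|\le e^E.
\end{equation}

\emph{Step 2: bound the maximum from below.}
Let $S=\max_{|x|\le2\rho}|V_c(x)|$. Take $C_1,z_*,Q$ from
Proposition~\ref{prop:large}, and take $P$ from
Proposition~\ref{prop:polynomial} with $n=\lceil4C_1E\rceil$. For large $M$,
we have $|P|\le e^E$ on $|z|\le5L$ and $|F-P|\le e^ES$ at the points
$l\rho/n$. The entire function $\Phi=e^{-E}Q\,(F-P)$ therefore satisfies
\[
 |\Phi(z_*)|\ge e^{-C_1E},\qquad
 \max_{0\le l\le n}|\Phi(l\rho/n)|\le e^{C_1E}S,\qquad
 \max_{|\zeta|=5L}|\Phi|\le e^{C_1E}.
\]
Lemma~\ref{lem:hermite} gives
\[
 e^{-2C_1E}\le(4eL/\rho)^nS+2^{-n}.
\]
Since $2^{-n}\le16^{-C_1E}\le\frac12e^{-2C_1E}$, we conclude that
$S\ge\gamma:=e^{-C_2E}$ for a constant $C_2>0$.

\emph{Step 3: pass to the $L^2$ norm.}
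Consider the ball of radius $\rho\gamma e^{-E}/2$ about a point where the
maximum $S$ is attained. It lies in $\{|x|\le3\rho\}\subset\Omega$, and
$|V_c|\ge\gamma/2$ on it by \eqref{eq:crude}. Hence
$\|V_c\|_{L^2(\Omega)}\ge e^{-CE}$. As $\|c\|_2\le e^E$, the theorem follows.
\end{proof}

\section{Gram eigenvalues and condition numbers}\label{sec:spectrum}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $d_{\max}=\max_i\|g_i\|_m$. Every derivative of $\sigma$ is bounded on
$\R$ and $\eps\ge1/M$, so $d_{\max}\le CM^m$. Theorem~\ref{thm:recovery}
gives a constant $C_3$ such that
\[
 c^*H_mc=\|V_c\|_m^2\ge\|V_c\|_{L^2(\Omega)}^2\ge e^{-C_3E}\|c\|_2^2
 \qquad(c\in\C^N).
\]
Replacing $c$ by $D_m^{-1}c$, we also get
$c^*\widetilde H_mc\ge d_{\max}^{-2}e^{-C_3E}\|c\|_2^2$. Both matrices are
thus positive definite. Their largest eigenvalues are bounded by their
traces, which are at most $Nd_{\max}^2$ and $N$, respectively. Therefore
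\[
 \max\{\kappa_2(H_m),\kappa_2(\widetilde H_m)\}
 \le Nd_{\max}^2e^{C_3E}\le e^{(C_3+1)E}
\]
for large $M$. This is \eqref{eq:main}. Finally, $N\asymp M^d$ implies
$E\asymp N^{2/d}/\log(N+2)$.
\end{proof}

\section{Conclusion}
We have derived the condition-number bound of Bi and Deng from finite
differences, polynomial interpolation, and one large complex value of a
profile. The directions enter only through the covering in
Lemma~\ref{lem:cover}, and the offsets only through \eqref{eq:offsets}. The
boundary of $\Omega$ plays no role.

The proof also shows where the exponent comes from. Separating the
directions and the offsets costs only $e^{O(M\log M)}$. The factor $e^{CE}$
reflects growth on a fixed complex disk, which is $e^{O(\eps^{-2})}$ for a
Gaussian and $e^{O(K/\eps)}$ for the common denominator of $K$ tanh
differences. With the widths \eqref{eq:scales}, both exponents have order
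$M^2/\log(M+2)$.

\end{document}
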